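# Fair Committee Selection When the Queries Precede the Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study egalitarian $k$-committee selection among $n$ agents who lie in an unknown metric space and rank one another by distance. Gadekar, Gionis, Thejaswi and Tu showed that quotas on disjoint groups can be met with distortion $5$ using $O(k\log^2k)$ distance queries, and with distortion $3$ using $O(k^2)$. Their queries depend on the groups. We ask how many queries are needed if all of them must be made before the groups and quotas are known.

Our main result is that $O(k/\varepsilon)$ deterministic queries give distortion $3+\varepsilon$ simultaneously for every constraint on the committee, including quotas on overlapping groups. This is the order of queries that any bounded distortion requires without constraints, and it improves the known trade-off even for quotas given in advance. The constant $3$ is a sharp threshold: when the queries come first, the query complexity is $\Theta(k)$ for every fixed distortion above $3$, and $\Theta(k\log(n/k))$ for every fixed distortion strictly between $2$ and $3$. We bound queries only, not running time.

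## 1 Introduction

A population of agents wants to elect $k$ of its members so that everyone has a representative nearby. The agents are points of a metric space, and the cost of a committee is the largest distance from an agent to its closest committee member. Agents can easily rank each other, but numerical distances are expensive to elicit. The *distortion* [1, 15] of an algorithm is the worst-case ratio of its cost to the optimal cost.

Burkhardt et al. [3] proved that bounded distortion requires $\Omega(k)$ distance queries in addition to the rankings, and that $2k$ queries give distortion $4$. Gadekar et al. [8] added demographic fairness: the agents are partitioned into groups, each entitled to a minimum number of seats. They obtain distortion $5$ with $O(k\log^2k)$ queries and distortion $3$ with $2k^2$ queries.

Both algorithms of [8] query distances from provisional centers to groups, so they must be rerun whenever the groups change. Yet group membership may be confidential, the quotas may still be under negotiation, or an institution may wish to compare several quota systems on the basis of one survey. This raises the question studied here.

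> *How many queries are needed, and what distortion is possible, if the queries cannot depend on the fairness constraints?*

We call such algorithms *blind*. Algorithms that know the constraints from the start are *informed*.

**Our contributions.**

- We give a deterministic blind algorithm with distortion $3+\varepsilon$ and $O(k/\varepsilon)$ queries, for arbitrary constraints (Theorem 7). It estimates all $\binom n2$ distances within a factor $3+\varepsilon$, down to the optimal $k$-center radius.
- We prove that every blind algorithm with distortion below $3$ needs $\Omega(k\log(n/k))$ queries, even with randomization and disjoint groups. For overlapping groups the same holds for informed algorithms (Theorem 14). The bound is tight for every fixed distortion in $(2,3)$.
- As a warm-up, we give an informed algorithm with distortion exactly $3$ and $k^2$ queries, again for arbitrary constraints (Theorem 6).

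| Constraints | Algorithm | Distortion | Queries | Source |
|---|---|---|---|---|
| none | | $4$ | $2k$ | [3] |
| disjoint groups | informed | $5$ | $O(k\log^2k)$ | [8] |
| disjoint groups | informed | $3$ | $2k^2$ | [8] |
| arbitrary | informed | $3$ | $k^2$ | Theorem 6 |
| arbitrary | blind | $3+\varepsilon$ | $O(k/\varepsilon)$ | Theorem 7 |
| arbitrary | informed | $3+\varepsilon$ | $O(k\log(2/\varepsilon))$ | Corollary 13 |
| disjoint groups | blind | $<3$ | $\Omega(k\log(n/k))$ | Theorem 14 |
| overlapping groups | informed | $<3$ | $\Omega(k\log(n/k))$ | Theorem 14 |

Unlike the algorithms of [3, 8], ours are not polynomial-time. For overlapping groups this is to be expected, since even feasibility is NP-hard [18]. The constant in our $O(k/\varepsilon)$ bound is large, and we have not optimized it.

### 1.1 Our techniques

The approach of [8] matches provisional centers to groups, which a blind algorithm cannot do. Instead, for a scale $r$, we separate all pairs of agents at distance at most $r$ from all *long* pairs, those at distance more than $3r$.

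Our first idea is an exchange step. We keep a set of agents with mutual distances above $3r$. Every long pair is either recognizably longer than $r$ from this set and the rankings, or can be exchanged into the set so that it grows. At the relevant scales the set has at most $k$ members, so at most $k$ long pairs need to be discovered.

The difficulty is to discover each of them with $O(1)$ queries, where binary search in a ranking would take $\log n$. For this we define an eight-player game from the rankings. Its symmetric equilibrium is a distribution over agents that is informative about *every* pair under consideration. A constant number of queries then classifies almost all distances between agents drawn from this distribution. Together, these facts let us either classify every pair or exhibit a long one.

### 1.2 Further related work

Distance queries for committee elections are also studied by Pulyassary and Swamy [16] and, on the line, by Fotakis et al. [7]. With known distances, fair $k$-center was introduced by Kleindessner et al. [12]. It has a $3$-approximation [10], which Thejaswi [17] showed to be optimal in polynomial time unless $\mathrm P=\mathrm{NP}$. Our threshold at $3$ is unconditional and concerns information.

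We use several ideas from elsewhere. Working at a guessed radius goes back to Hochbaum and Shmoys [9]. Lemma 5 is the pivoting argument by which Karlin, Oveis Gharan and Weber [11] count stable matchings, specialized to graphs and read as a search procedure in the manner of Linial and Saks [13]. Bounding a sequence of counterexamples is in the spirit of progressive algorithms for domination [6]. Equilibrium distributions yield bounded-size sets in the work of Bousquet et al. [2] on domination and of Charikar et al. [4] on Condorcet winning sets; see also stable lotteries [5].

Section 2 fixes the model and Section 3 gives the warm-up. Section 4 presents the main algorithm and Section 5 the lower bounds.

## 2 Problem Formulation

Let $(U,d)$ be a metric space on $n>k$ agents; distinct agents may be at distance $0$. Each agent ranks all of $U$, with itself first. We write $y\succeq_x z$ if $y=z$ or $x$ ranks $y$ before $z$, and assume that this implies $d(x,y)\le d(x,z)$. The rankings are known, and a *query* reveals one distance.

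**Definition 1 (Constrained ordinal $k$-center).** A *committee* is a nonempty set $S$ of at most $k$ agents, and $\operatorname{cost}(S)=\max_{u\in U}d(u,S)$. A *constraint* is a nonempty family $\mathcal F$ of committees. The goal is to find $S\in\mathcal F$ whose cost is close to $\operatorname{opt}(\mathcal F)=\min_{S'\in\mathcal F}\operatorname{cost}(S')$.

Groups $G_i\subseteq U$ with quotas $\alpha_i$ define the constraint $\{S:|S|=k,\ |S\cap G_i|\ge\alpha_i\text{ for all }i\}$. The problem of [8] is the case in which the groups partition $U$. We write $\operatorname{opt}_k$ for the minimum cost of any committee. Among any $k+1$ agents, two are within distance $2\operatorname{opt}_k$.

**Definition 2 (Blind and informed algorithms).** An *informed* algorithm receives $k$, the rankings and $\mathcal F$, and then queries adaptively. A *blind* algorithm receives $\mathcal F$ only after its last query. Either has *distortion* $D$ if it always returns $S\in\mathcal F$ with $\operatorname{cost}(S)\le D\operatorname{opt}(\mathcal F)$. A randomized algorithm must do so with probability at least $2/3$ on every instance.

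**Preliminaries.** A *pair* $e=\{x,u\}$ consists of two distinct agents and has *length* $d(e)=d(x,u)$. Its endpoint $x$ *sees* an agent $y$ if $y\succeq_x u$. In that case $d(x,y)\le d(e)$, and otherwise $d(x,y)\ge d(e)$. The pair sees $y$ if one of its endpoints does. Seeing depends only on the rankings.

Let $\operatorname{sep}(Z)$ be the minimum distance between distinct members of $Z$, or $\infty$ if $|Z|\le1$. Define
$$Z\oplus e=\{z\in Z: e\text{ does not see }z\}\cup e .$$

**Lemma 3 (Exchange).** If $e$ sees two members of $Z$, then $\operatorname{sep}(Z)\le3d(e)$. Otherwise $|Z\oplus e|>|Z|$ and $\operatorname{sep}(Z\oplus e)\ge\min\{\operatorname{sep}(Z),d(e)\}$.

*Proof.* Every agent that $e$ sees is within $d(e)$ of an endpoint, which gives the first claim. In the second case at most one member of $Z$ is dropped. The retained members differ from both endpoints, because $e$ sees its endpoints, and they are at distance at least $d(e)$ from both. ∎

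Moving both endpoints of a pair by at most $\rho$ changes its length within a range of width $4\rho$. The rankings halve this range.

**Lemma 4 (Transfer).** Suppose we know that $d(x,a)\le\rho$ and $d(u,b)\le\rho$. Suppose we also know, for each $\theta\in\{r,r+\rho,r+2\rho\}$, whether $d(a,b)\le\theta$. Then we can certify either $d(x,u)>r$ or $d(x,u)\le r+2\rho$.

*Proof.* Each step of the sequence $d(x,u),\,d(x,b),\,d(a,b)$ changes the value by at most $\rho$. The rankings of $x$ and $b$ give the directions of the steps. If $j$ of the two relations $u\succeq_x b$ and $x\succeq_b a$ hold, then
$$-(2-j)\rho\le d(a,b)-d(x,u)\le j\rho .$$
So $d(a,b)>r+j\rho$ implies $d(x,u)>r$, and $d(a,b)\le r+j\rho$ implies $d(x,u)\le r+2\rho$. ∎

The next lemma is proved in Section 4.5.

**Lemma 5 (Threshold comparisons).** Let $a_1,\dots,a_N$ be agents, possibly with repetitions, let $\theta\ge0$, and let $q\ge1$ be an integer. With $q$ queries we can determine whether $d(a_i,a_j)\le\theta$ for all but at most $48N^2/q$ index pairs $\{i,j\}$. With $14N$ queries we can do so for all of them.

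## 3 $3$-Distortion with $k^2$ queries

The exchange step alone gives distortion $3$. The *service pairs* of a committee $S$ join each $u\notin S$ to its favorite member of $S$. A longest service pair has length $\operatorname{cost}(S)$. It can be found with $k$ queries, by querying each member of $S$ against the last-ranked agent it serves.

**Algorithm 1.**

1. Let $Z$ consist of one arbitrary agent.
2. While $|Z|\le k$ and some $S\in\mathcal F$ has no service pair that sees two members of $Z$: find a longest service pair $e$ of such an $S$, and set $Z\leftarrow Z\oplus e$.
3. Return the cheapest committee examined.

**Theorem 6.** For every constraint, Algorithm 1 has distortion $3$ and makes at most $k^2$ queries.

*Proof.* The loop runs at least once and, by Lemma 3, at most $k$ times. Let $C$ be the cost of the output. Lemma 3 also shows that $C\le\operatorname{sep}(Z)$ at termination. If $|Z|>k$, then $\operatorname{sep}(Z)\le2\operatorname{opt}_k\le2\operatorname{opt}(\mathcal F)$. Otherwise some service pair of an optimal feasible committee sees two members of $Z$, so $\operatorname{sep}(Z)\le3\operatorname{opt}(\mathcal F)$. ∎

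## 4 $(3+\varepsilon)$-Distortion with $O(k)$ queries

Algorithm 1 spends $k$ queries per exchange and uses $\mathcal F$ to choose them. We now remove both drawbacks.

**Theorem 7.** For every $\varepsilon\in(0,1]$, a deterministic algorithm with $O(k/\varepsilon)$ queries computes estimates $\hat d$ such that, for all agents $x,u$,
$$d(x,u)\le\hat d(x,u)\le(3+\varepsilon)\max\{d(x,u),\operatorname{opt}_k\}.$$
Consequently, there is a deterministic blind algorithm with distortion $3+\varepsilon$ and $O(k/\varepsilon)$ queries.

### 4.1 Overview

A *$c$-classification at scale $r$* is a set of pairs that contains every pair of length at most $r$ and no pair of length above $cr$. Most of the work goes into a single scale.

**Proposition 8.** Given $r>0$, with $O(k)$ queries we can either compute a $3$-classification at scale $r$ or certify that $\operatorname{opt}_k>r$.

We *accept* a pair when we have certified $d(e)\le3r$, and *reject* it when we have certified $d(e)>r$. In either case the pair is *settled*. Once all pairs are settled, the accepted ones form a $3$-classification. Recall that $e$ is *long* if $d(e)>3r$.

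The **initial phase** partitions the agents into cells and settles all pairs between cells. The **main phase** settles the pairs inside cells, which completes the proof of Proposition 8. The **final phase** combines the scales. Sections 4.5 and 4.6 analyze the two subroutines.

### 4.2 Initial Phase

We maintain a set $T$ of *sites*, initially one arbitrary agent. Let $t(x)$ be the favorite site of $x$, and call $\{x:t(x)=t\}$ the *cell* of $t$. Sites are open when they are created.

While some site $t$ is open, query its distance to the agent it ranks last in its cell. If this distance exceeds $2r$, make that agent a new site. Otherwise close $t$. Sites have mutual distances above $2r$, so if $|T|$ reaches $k+1$ we report $\operatorname{opt}_k>r$.

This takes at most $2k$ queries. Cells only shrink, so at the end $d(x,t(x))\le2r$ for every $x$. We then apply Lemma 5 to learn which pairs of sites are within $3r$, using at most $14k$ queries.

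For $t\in T$, let $R_t$ be the set of pairs both of whose endpoints lie in the cell of $t$ and see $t$.

**Lemma 9.** Every pair outside $\bigcup_tR_t$ can be settled without further queries.

*Proof.* Let $e=\{x,u\}$, $t=t(x)$ and $t'=t(u)$. If an endpoint does not see its own site, then $d(e)\le2r$ and we accept. So assume that $x$ sees $t$, that $u$ sees $t'$, and that $t\ne t'$.

- If $x$ sees $t'$, then $2r<d(t,t')\le2d(e)$, and we reject.
- If $t\succeq_{t'}x$, then $2r<d(t,t')\le d(x,t')\le d(e)+d(u,t')\le2d(e)$, and we reject.
- Otherwise $d(e)\le d(x,t')\le d(t,t')\le3d(e)$. We accept if $d(t,t')\le3r$, and reject if not. ∎

### 4.3 Main Phase

The central subroutine is proved in Section 4.6.

**Lemma 10 (Settling a cell).** For every site $t$ and every $R\subseteq R_t$, a constant number of queries suffices either to find a long pair in $R$ or to settle every pair of $R$.

**Algorithm 2.** Set $Z\leftarrow\emptyset$. For each site $t$ in turn, repeat the following until all of $R_t$ is settled.

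1. Reject every unsettled pair of $R_t$ that sees two members of $Z$.
2. Apply Lemma 10 to the unsettled pairs of $R_t$.
3. If it finds a long pair $e$, set $Z\leftarrow Z\oplus e$. If now $|Z|>k$, report $\operatorname{opt}_k>r$ and stop.

*Proof of Proposition 8.* A pair found in step 2 is long and sees at most one member of $Z$. By Lemma 3, each exchange enlarges $Z$ and preserves $\operatorname{sep}(Z)>3r$. This invariant justifies the rejections in step 1, again by Lemma 3, and the report in step 3.

Each call to Lemma 10 enlarges $Z$ or finishes a site. Hence there are at most $2k+1$ calls. Together with the initial phase, this gives $O(k)$ queries. ∎

### 4.4 Final Phase

A blind algorithm does not know the scale of $\operatorname{opt}(\mathcal F)$, so it must treat all scales from $\operatorname{opt}_k$ upwards. We use the approximate farthest-first traversal of Burkhardt et al., run with $k+1$ centers.

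**Theorem 11 ([3], Lemmas 3.5 and 3.6).** With $O(k)$ queries one can deterministically compute agents $t_1,\dots,t_{k+1}$ and the values $\delta_i=d(t_i,\{t_1,\dots,t_{i-1}\})$ so that $\operatorname{cost}(\{t_1,\dots,t_{i-1}\})\le2\delta_i$ for $2\le i\le k+1$.

Put $\delta_1=\infty$ and $\delta=\min_i\delta_i$, so that $\operatorname{opt}_k\ge\delta/2$. Our scales are the integer powers of $1+\varepsilon/3$. A scale $r$ is *fine* if $\delta/2\le r<4\delta$, and *coarse* if $r\ge4\delta$.

There are $O(1/\varepsilon)$ fine scales, and we run Proposition 8 on each. The coarse scales are infinitely many, but they are cheap in total.

**Lemma 12.** A total of $O(k/\varepsilon)$ queries yields a $2$-classification at every coarse scale.

*Proof.* For $s\ge\delta$, let $N_s=\{t_i:\delta_i>s\}$. Then $\operatorname{sep}(N_s)>s$. If $i$ is the first index with $\delta_i\le s$, then $N_s$ contains $t_1,\dots,t_{i-1}$. Hence every agent is within $2s$ of $N_s$.

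Fix a coarse scale $r$. Every agent is within $r/2$ of its favorite member of $N_{r/4}$. By Lemma 4 with $\rho=r/2$, it suffices to compare all distances inside $N_{r/4}$ with $r$, $3r/2$ and $2r$.

Let $M_r=N_{r/4}\setminus N_{4r}$. Let $A_r$ consist of the members of $M_r$ and their favorites in $N_{4r}$. We claim that any $p\in N_{r/4}\setminus A_r$ is more than $2r$ away from every other $v\in N_{r/4}$. Since $p\in N_{4r}$, this is clear if $v\in N_{4r}$. If $v\in M_r$, its favorite $p'\in N_{4r}$ differs from $p$, and
$$4r<d(p,p')\le d(p,v)+d(v,p')\le2d(p,v).$$

So only comparisons inside $A_r$ are needed. They take $O(|M_r|)$ queries by Lemma 5. Finally, $t_i\in M_r$ means that $r/4<\delta_i\le4r$, which holds for $O(1/\varepsilon)$ scales for each $i$. ∎

### 4.5 Comparing with a threshold

*Proof of Lemma 5.* View the $m\ge1$ undetermined index pairs as the edges of a simple graph on $\{1,\dots,N\}$. Order the edges at vertex $i$ by the ranking of $a_i$, breaking ties between copies arbitrarily. Let $h=\lceil m/(4N)\rceil-1$.

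In a first round, every vertex marks its first $h$ and last $h$ edges, or all of them if it has fewer. In a second round, every vertex does the same among the edges left unmarked by the first round. At most $4Nh<m$ edges are marked, so some edge $e=\{i,j\}$ is unmarked.

At $i$, the edge $e$ is preceded by $h$ edges $\{i,j_1\},\dots,\{i,j_h\}$ that survived the first round. At each $j_s$, the edge $\{i,j_s\}$ is in turn preceded by $h$ edges. These latter edges differ from $e$ and are no longer than $e$. Each is counted at most twice, so there are at least $h^2/2$ of them. Symmetrically, at least $h^2/2$ edges other than $e$ are known to be no shorter than $e$.

Whatever the answer, querying $e$ therefore determines at least
$$1+\frac{h^2}2\ \ge\ \frac{(h+1)^2}3\ \ge\ \frac{m^2}{48N^2}$$
edges. If $m'>0$ edges remain, then $1/m'-1/m\ge(m-m')/m^2\ge1/(48N^2)$. Thus at most $48N^2/q$ edges remain after $q$ queries. After $7N$ queries fewer than $7N$ remain, and we can query them all. ∎

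### 4.6 Settling a cell

We now prove Lemma 10. Assume $R\neq\emptyset$, and let $P$ be the set of endpoints of pairs in $R$. All agents of $P$ are within $2r$ of $t$.

An *arc* is an orientation $\alpha=(x,u)$ of a pair in $R$. Its *tail* is $x$, and it *sees* $y$ if $y\succeq_xu$. Every arc sees $t$. Two arcs are *linked* if one of them sees the tail of the other. In that case the seeing arc is at least as long as the distance between the tails.

**Step (a): Intervals.** For $\alpha=(x,u)$, let $\ell(\alpha)$ be the first agent of $P$, in the ranking of $t$, that either equals $x$ or is not seen by $\alpha$. Let
$$I(\alpha)=\{y\in P:\ \ell(\alpha)\succeq_ty\succeq_tx\}.$$
These intervals have two properties.

*(I1) Knowing $d(t,y)$ for one $y\in I(\alpha)$ settles $\{x,u\}$.*

If $d(t,y)>r$, then $d(x,u)\ge d(x,t)\ge d(t,y)>r$. Otherwise $d(t,\ell(\alpha))\le r$. If $\ell(\alpha)=x$, this gives $d(x,u)\le r+2r$. If $\ell(\alpha)\ne x$, then $\alpha$ does not see $\ell(\alpha)$, so $d(x,u)\le d(x,\ell(\alpha))\le2r+r$.

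*(I2) If neither of two arcs has its tail in the interval of the other, then their tails are distinct and the arcs are linked.*

The tails differ because each interval contains its own tail. Let $\alpha$ be the arc whose tail $t$ ranks later. The other tail is outside $I(\alpha)$, so it precedes $\ell(\alpha)$, and hence $\alpha$ sees it.

**Step (b): Brackets.** An ordered triple of arcs with tails $a,b,w$ is a *bracket* for $\alpha=(x,u)$ if its last two arcs are linked and
$$x\succeq_ab\qquad\text{and}\qquad a\succeq_bx\succeq_bw .$$
A bracket places two distances from $x$ in a chain with two distances among its own tails:
$$d(x,a)\le d(a,b)\le d(x,b)\le d(b,w).\tag{1}$$
A list of seven arcs *covers* $\alpha$ if one entry has its tail in $I(\alpha)$, or three entries form a bracket for $\alpha$ in some order.

*Claim. In every list of eight arcs, some entry is covered by the other seven.*

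Suppose no entry has its tail in the interval of another. By (I2), the eight tails are distinct and every two entries are linked. Join each tail by an edge to the tail it ranks last among the eight. There are at most $8$ edges, and each lies in $6$ triples. Since $48<\binom83=56$, some triple of tails contains no edge.

Let each member of this triple point to its favorite among the other two. The pointers form either a $3$-cycle, or a $2$-cycle with the third member pointing into it. In both cases there is a path $b\to a\to x$ through all three members. Thus $x\succeq_ab$ and $a\succeq_bx$. The tail $w$ that $b$ ranks last lies outside the triple, and $x\succeq_bw$. So the entries with tails $a,b,w$ form a bracket for the entry with tail $x$. This proves the claim.

**Step (c): One distribution for all arcs.** Consider the game in which each of eight players chooses an arc. A player gets payoff $0$ if its arc is covered by the other seven, and payoff $1$ otherwise. Every finite symmetric game has a symmetric mixed equilibrium [14, Theorem 2]. Let $\mu$ be one.

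By the claim and by symmetry, each player is covered with probability at least $1/8$ in this equilibrium. No deviation is profitable. Hence *every* arc is covered with probability at least $1/8$ by seven independent draws from $\mu$.

Approximating $\mu$ by a rational distribution, we obtain a list of arcs $\beta_1,\dots,\beta_N$, with repetitions, such that
$$\Pr\big[\beta_{i_1},\dots,\beta_{i_7}\text{ cover }\alpha\big]\ge\tfrac19\quad\text{for every arc }\alpha,\tag{2}$$
where $i_1,\dots,i_7$ are independent uniform indices. Covering depends only on $R$, $t$ and the rankings. So such a list can be found by exhaustive search, without queries. Let $a_i$ be the tail of $\beta_i$.

**Step (d): The queries.** Put $\gamma=1/140$. We make two batches of queries.

1. Sort $a_1,\dots,a_N$ by the ranking of $t$, and query the distance from $t$ to every $\lceil\gamma N\rceil$-th entry.
2. Apply Lemma 5 to $a_1,\dots,a_N$ with $q=300/\gamma^2$, once for each $\theta\in\{r,2r,3r\}$.

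These are at most $1/\gamma+900/\gamma^2$ queries. Call an ordered index pair $(i,j)$ *known* if $i=j$ or all three of its comparisons have been determined. The fraction of ordered pairs that are not known is at most $3\cdot2\cdot48/q<\gamma^2$.

Suppose that some known $(i,j)$ has $d(a_i,a_j)>3r$ and that $\beta_i,\beta_j$ are linked. Then the arc that sees the other's tail is long, and we return its pair. From now on, assume that there is no such $(i,j)$.

**Step (e): Every pair is settled.** Fix an arc $\alpha=(x,u)$. Its pair is settled directly in two cases.

- At least $\gamma N$ indices $i$ have $a_i\in I(\alpha)$. These entries are consecutive in the sorted list, so one of them was queried, and (I1) applies.
- Some bracket $(\beta_i,\beta_j,\beta_l)$ for $\alpha$ has $(i,j)$ and $(j,l)$ known, and $d(a_i,a_j)>r$. By the assumption ending Step (d), $d(a_j,a_l)\le3r$. So (1) gives $r<d(x,a_j)\le3r$. We reject if $\alpha$ sees $a_j$, and accept otherwise.

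Suppose neither case holds. Call $i$ an *anchor* of $\alpha$ if some bracket $(\beta_i,\beta_j,\beta_l)$ for $\alpha$ has $(i,j)$ and $(j,l)$ known. Such a bracket has $d(a_i,a_j)\le r$, so (1) certifies $d(x,a_i)\le r$.

We show that $\alpha$ has at least $\gamma N$ anchors. Whenever seven random entries cover $\alpha$, at least one of the following happens: one of their tails lies in $I(\alpha)$; two of their indices form a pair that is not known; or one of their indices is an anchor. With fewer than $\gamma N$ anchors, the total probability would be at most
$$7\gamma+21\gamma^2+7\gamma<\tfrac19,$$
contradicting (2).

Finally, let $\{x,u\}\in R$ be a pair that is not settled directly through either orientation. At least $\gamma^2N^2$ ordered pairs $(i,j)$ consist of an anchor $i$ of $(x,u)$ and an anchor $j$ of $(u,x)$. One of them is known. For it, $d(x,a_i)\le r$ and $d(u,a_j)\le r$, so Lemma 4 with $\rho=r$ settles $\{x,u\}$. This proves Lemma 10. ∎

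### Putting everything together

*Proof of Theorem 7.* The final phase makes $O(k/\varepsilon)$ queries. It produces a $3$-classification $H_r$ at every scale $r\ge\operatorname{opt}_k$, and possibly at some smaller scales. Set $\hat d(x,x)=0$, and for $x\neq u$ set
$$\hat d(x,u)=3\inf\{r:\{x,u\}\in H_r\}.$$
No pair of $H_r$ is longer than $3r$, so $\hat d\ge d$. The pair $\{x,u\}$ belongs to $H_r$ at every scale $r\ge\max\{d(x,u),\operatorname{opt}_k\}$. Consecutive scales differ by a factor $1+\varepsilon/3$, which gives the upper bound on $\hat d$.

Let $\widehat{\operatorname{cost}}(S)=\max_u\min_{s\in S}\hat d(u,s)$. Every committee has cost at least $\operatorname{opt}_k$, so
$$\operatorname{cost}(S)\le\widehat{\operatorname{cost}}(S)\le(3+\varepsilon)\operatorname{cost}(S).$$
When $\mathcal F$ is revealed, return a member that minimizes $\widehat{\operatorname{cost}}$. ∎

An informed algorithm can search for the one scale it needs. The proof of the following consequence is in the appendix.

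**Corollary 13.** For every $\varepsilon\in(0,1]$, there is a deterministic informed algorithm with distortion $3+\varepsilon$ and $O(k\log(2/\varepsilon))$ queries. In particular, this holds for the ordinal fair $k$-center problem of [8].

## 5 Distortion below $3$ needs $\Omega(k\log(n/k))$ queries

**Theorem 14.** Let $k\ge5$, $n\ge4k$ and $D<3$. A randomized algorithm with distortion $D$ needs $\Omega(k\log(n/k))$ queries in each of the following settings:

(a) the algorithm is blind, and the constraints are quotas on disjoint groups;

(b) the algorithm is informed, and the constraints are quotas on overlapping groups.

*Proof.* Let $m=\lfloor n/(2k)\rfloor\ge2$ and $g=\lfloor(k-1)/4\rfloor\ge1$. Both constructions have $g$ *modules*. Each module consists of two *blocks* of at most $3m$ agents each.

At least $n/4\ge k$ agents remain. They form a padding block with all internal distances $1$. The padding block is also a group, and its quota is the positive number of seats not allotted to modules. Agents in different blocks are at distance $3$, and each agent ranks its own block first.

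All distances between distinct agents lie in $\{1,2,3\}$, so a query has at most three possible answers. Call two agents *neighbors* if their distance is $1$. The triangle inequality holds provided that no two agents at distance $3$ have a common neighbor.

The rankings are fixed and the metric is random. By averaging, it suffices to consider a deterministic algorithm that makes $q$ queries and succeeds with probability at least $2/3$.

**(a)** A block has agents $x_1,\dots,x_m,u_1,\dots,u_m$, with indices taken modulo $m$. The $x$'s are mutual neighbors, and so are the $u$'s. Agent $x_i$ ranks the $x$'s and then $u_{i+1},u_{i+2},\dots,u_{i+m}$. Agent $u_l$ ranks the $u$'s and then $x_{l-1},x_{l-2},\dots,x_{l-m}$.

The block has a hidden index $c$, and it is either *tight* or *loose*. For $i,l\ne c$, let $d(x_i,u_l)=2$ if $x_i$ ranks $u_c$ before $u_l$, and let $d(x_i,u_l)=1$ otherwise. This condition says that one passes $c$ when walking upwards from $i$ to $l$, taking a full turn if $i=l$. Equivalently, $u_l$ ranks $x_c$ before $x_i$.

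The distances $d(x_c,u_l)$ and $d(x_i,u_c)$ are all $1$ in a tight block. In a loose block they are all $2$, except that $d(x_c,u_c)=3$. Both cases agree with the rankings. In a loose block, $x_c$ and $u_c$ have no common neighbor, so $d$ is a metric.

Independently for each module, choose a uniform index $c$ shared by its two blocks. Make a uniformly random one of the blocks loose and the other tight. The module has three groups, each with quota $1$: the two singletons $\{x_c\}$, and the rest of the module.

Giving the third seat to a $u$-agent of the loose block serves the module at cost $1$. Giving it to the tight block leaves the loose block's $u_c$ at distance $3$. So the algorithm must identify the loose block of every module.

Say that a module is *hit* if some query involves one of its agents of index $c$. If some module is not hit, swap tight and loose in the first such module. This changes neither the answers nor the groups. It therefore pairs up equally likely instances on which the output is the same, and the output is wrong on at least one instance of each pair. Hence all modules must be hit with probability at least $1/3$. In particular, $q\ge1$.

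If all modules are hit, then the hidden indices are determined by the sequence of answers together with a subset of the $2q$ query endpoints, one per module. This event therefore has probability at most $3^q4^q/m^g$. Hence $12^q\ge m^g/3$, and $q=\Omega(g\log m)$.

**(b)** A block has agents $x_j,h_j,u_j$ for $1\le j\le m$, and a hidden index $c$. Let $\lambda_j=1$ if $j>c$, and $\lambda_j=0$ otherwise. The distances between distinct agents are
$$
\begin{aligned}
d(x_i,x_j)&=1, & d(x_j,h_i)&=1+\lambda_j,\\
d(h_i,h_j)&=2, & d(x_j,u_p)&=1+\lambda_j+\lambda_p,\\
d(u_p,u_s)&=1+\lambda_p\lambda_s,\qquad & d(h_i,u_p)&=\begin{cases}1&\text{if }i<p,\\2+\lambda_p&\text{if }i\ge p.\end{cases}
\end{aligned}
$$
For every $c$, these agree with the following rankings. Each agent comes first in its own ranking, and each class is listed by increasing index.

- Agent $x_j$ ranks the other $x$'s, then the $h$'s, then the $u$'s.
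- Agent $h_i$ ranks the $u_p$ with $p>i$, then the $x$'s, then the other $h$'s, then the $u_p$ with $p\le i$.
- Agent $u_p$ ranks the $h_i$ with $i<p$, then the other $u$'s, then the $x$'s, then the $h_i$ with $i\ge p$.

We check the triangle inequality. A distance of $3$ inside the block joins some $u_p$ with $p>c$ to an $x_j$ with $j>c$, or to an $h_i$ with $i\ge p$. The neighbors of this $u_p$ are $h_1,\dots,h_{p-1}$ and $u_1,\dots,u_c$. The neighbors of such an $x_j$ are $x$'s. The neighbors of such an $h_i$ are $x_1,\dots,x_c$ and $u_{i+1},\dots,u_m$. In neither case is there a common neighbor.

If $j\le c$, then $\{x_j,h_j\}$ serves the block at cost $1$. If $j>c$, then $u_j$ is at distance $3$ from both $x_j$ and $h_j$.

Independently for each module, give the first block a uniform index $c$, and give the second, primed block the index $m+1-c$. Consider the four sequences whose $j$-th members are
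$$x_j,\qquad h_j,\qquad x'_{m+1-j},\qquad h'_{m+1-j}.$$
Make each sequence a group with quota $1$. Together with the padding block, these groups use all $k$ seats. For any two distinct sequences $(v_j)$ and $(w_j)$ of a module, and every $j$, add the group $\{v_j\}\cup\{w_l:l\ne j\}$ with quota $1$.

A feasible committee now takes exactly the four $j$-th members in each module, for a $j$ of its choice. This serves the module at cost $1$ if $j=c$, and at cost $3$ otherwise. The groups do not depend on the hidden indices, so the algorithm has at most $3^q$ possible outputs. Each is correct for one of the $m^g$ instances. Hence $3^q\ge\frac23m^g$, and again $q=\Omega(g\log m)$. ∎

The next two bounds, proved in the appendix, complete the picture. The second is a variant of the lower bound of [3], stated for all $n\ge4k$.

**Proposition 15.** (i) For every $\varepsilon\in(0,1]$, there is a deterministic blind algorithm with distortion $2+\varepsilon$ and $O((k/\varepsilon)\log(2n/k))$ queries.

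(ii) For $k\ge5$ and $n\ge4k$, any bounded distortion requires $\Omega(k)$ queries, even without constraints.

**Corollary 16.** Let $k\ge5$ and $n\ge4k$, and fix $D$. In both settings of Theorem 14, and for blind or informed algorithms under arbitrary constraints, the query complexity of distortion $D$ is
$$\Theta(k)\quad\text{if }D>3,\qquad\qquad\Theta\big(k\log(n/k)\big)\quad\text{if }2<D<3 .$$

## 6 Conclusions

One set of $O(k)$ queries supports every system of quotas at any fixed distortion above $3$. Below $3$, the number of queries must grow with the population.

Three questions remain open. First, our lower bound does not cover disjoint groups that are known in advance, where distortion below $3$ might be possible with a number of queries independent of $n$. Second, at distortion exactly $3$ the informed query complexity lies between $\Omega(k)$ and $k^2$. Third, we do not know whether Corollary 13 can be achieved in polynomial time for disjoint groups. By [17], its ratio would then be optimal unless $\mathrm P=\mathrm{NP}$.

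## A Omitted proof from Section 4

*Proof of Corollary 13.* Theorem 7 with $\varepsilon=1$ gives $S_0\in\mathcal F$ and a value $V$ with $\operatorname{cost}(S_0)\le V\le4\operatorname{opt}(\mathcal F)$. If $V=0$, return $S_0$.

Otherwise set $r_-=V/4$ and $r_+=V/3$. We maintain that $r_-\le\operatorname{opt}(\mathcal F)$ and that we hold a feasible committee of cost at most $3r_+$.

Run Proposition 8 at $r=(r_-+r_+)/2$. Suppose it returns a classification that contains all service pairs of some $S\in\mathcal F$. Then $\operatorname{cost}(S)\le3r$, so we keep $S$ and set $r_+\leftarrow r$. In every other case $\operatorname{opt}(\mathcal F)>r$, and we set $r_-\leftarrow r$. After $O(\log(2/\varepsilon))$ rounds, $r_+\le(1+\varepsilon/3)r_-$. ∎

## B Omitted proof from Section 5

*Proof of Proposition 15.* (i) Lemma 12 already gives $2$-classifications at the coarse scales. It suffices to obtain one at each fine scale $r\ge\operatorname{opt}_k$, using $O(k\log(2n/k))$ queries per fine scale. The proof of Theorem 7 then applies with the factor $2$ in the definition of $\hat d$.

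Construct the sites as in Section 4.2. For each site $t$, perform two binary searches in its ranking. The first determines which agents of its cell are within $r$ of $t$. The second determines which agents whose second-favorite site is $t$ are within $2r$ of $t$. Within each kind of search, the lists of the at most $k$ sites are disjoint. By concavity of the logarithm, the searches take $O(k\log(2n/k))$ queries in total.

Let $e=\{x,u\}$. If an endpoint does not see its own site, then $d(e)\le2r$. So assume that both do.

Suppose $t(x)=t(u)$. If both endpoints are within $r$ of this site, then $d(e)\le2r$. Otherwise $d(e)>r$.

Suppose $t(x)\ne t(u)$, and let $s$ be the second-favorite site of $x$.

- If $d(x,s)>2r$, then $2r<d(x,t(u))\le2d(e)$, so $d(e)>r$.
- If $x$ sees $s$, then $2r<d(t(x),s)\le2d(e)$, so $d(e)>r$.
- Otherwise $d(e)\le d(x,s)\le2r$.

(ii) Fix a distortion $D\ge1$. Take $k-2$ blocks of two agents each, and one block containing all other agents. Distances are $1$ within blocks and $D+1$ between blocks, except that one uniformly random two-agent block has internal distance $D+1$. Each agent ranks its own block first, and the rankings do not depend on the random choice.

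The optimum is $1$. A committee of cost at most $D$ must contain both agents of the exceptional block and exactly one agent of every other block, so it identifies the exceptional block. A query tests at most one block. Hence $q$ queries succeed with probability at most $(q+1)/(k-2)$, and $q=\Omega(k)$. ∎
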